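# Learning GAV Schema Mappings with an Optimal Number of Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A GAV (global-as-view) schema mapping can be reconstructed from data examples with the help of a black box that executes it. Ten Cate, Kolaitis, Qian, and Tan gave an algorithm whose output fits the examples, is implied by the hidden mapping, and is no larger than it. For a hidden mapping with $n$ atoms and examples with up to $m$ facts, their algorithm asks $O(n^2m)$ labeling queries.

We obtain the same three guarantees with $O(n\log n)$ yes/no membership queries, regardless of the number and size of the examples. This is optimal up to a constant factor, even for randomized algorithms with labeling queries. Like its predecessor, our algorithm takes exponential time in the worst case. For connected constraints, we also give a polynomial-time algorithm whose number of labeling queries is linear in the size of the largest constraint and logarithmic in the size of the sample. Finally, we show that $O(n^{3/2})$ membership and equivalence queries suffice to learn GAV mappings exactly, and that the tight bound for connected constraints is $\Theta(n\log n)$.

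**CCS CONCEPTS** • Theory of computation → Data exchange; Active learning

**KEYWORDS** GAV schema mappings, Occam algorithms, query complexity

## 1 INTRODUCTION

Moving data from one database to another requires a description of how the two schemas are related. Schema mappings provide such descriptions in the form of logical constraints [9]. In a GAV mapping, each constraint places the answers of a conjunctive query over the source into a relation of the target. Since mappings are hard to write by hand, several methods have been developed for deriving them from data examples, based on fitting [1], on cost minimization [10], and on learning [6].

In the learning approach, a hidden *goal* mapping $\mathcal G$ is available as a black box. Ten Cate, Kolaitis, Qian, and Tan [8] designed the algorithm GAVLearn, which receives examples for $\mathcal G$ and may run the black box on instances of its choice. Their main theorem states that GAVLearn is an optimal Occam algorithm: its output fits the examples and is no larger than $\mathcal G$. The output is also implied by $\mathcal G$, so it never derives a wrong fact. Later work showed how to learn with queries in polynomial time [7].

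The black box may be a remote system or a person, so it matters how often it is consulted. If $\mathcal G$ has $n$ atoms and the examples have up to $m$ facts each, GAVLearn asks $O(n^2m)$ queries. Binary search replaces the factor $m$ by a logarithm. The quadratic factor has a different cause. A constraint may be revised linearly many times, and every revision minimizes a new instance from scratch.

In this paper, we determine how many queries are needed. Our main result (Theorem 8) is an algorithm, VoteLearn, that gives all three guarantees with $O(n\log n)$ queries, each answered by a single bit. The bound does not depend on the examples, and it is linear in the number of bits needed to write down a mapping with $n$ atoms. Theorem 12 gives a matching lower bound.

The algorithm rests on two ideas. First, it minimizes instances by taking majority votes among candidate mappings, and asks the black box only to confirm the outcome. We show that the cost of confirmation can be charged to the *growth* of a constraint, rather than to its size. Second, it compares one connected component of a constraint with all examples in a single query. A negative answer settles that component for good.

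The votes are expensive to compute, so Theorem 8 is a result about queries and not about running time. For connected constraints, we give a second algorithm that runs in polynomial time and asks few labeling queries (Theorem 14). We also obtain improved bounds in Angluin's model of exact learning (Theorems 15 and 16).

## 2 PRELIMINARIES AND EARLIER WORK

**Schemas and Instances.** As in [8], we fix a source schema $\mathbf S$ and a disjoint target schema $\mathbf T$. All arities lie between $1$ and $r$. Constants in $O$-notation may depend on the schemas, and logarithms are binary.

An *instance* $A$ is a finite set of facts. We write $|A|$ for the number of its facts and $\mathrm{adom}(A)$ for the set of its values. We write $A\to B$ if there is a homomorphism from $A$ to $B$. The direct product $B\times C$ has projections to $B$ and $C$, and $A\to B\times C$ holds if and only if $A\to B$ and $A\to C$. The symbol $\sqcup$ denotes union after renaming values apart.

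Two facts are adjacent if they share a value. The *components* of an instance are the connected classes of facts under this relation.

**Schema Mappings.** A *GAV constraint* is a universally quantified implication. Its body is a conjunction of source atoms, and its head is one target atom all of whose variables occur in the body. We identify the constraint with the instance over $\mathbf S\cup\mathbf T$ formed by all its atoms, *including the head*.

A *GAV mapping* is a finite set of GAV constraints, and its *size* is the total number of atoms. It is *connected* if each constraint has just one component. Throughout, $\mathcal G$ is a nonempty goal mapping and $n$ is its size.

The *canonical solution* $\mathrm{can}_{\mathcal G}(I)$ of a source instance $I$ is the set of target facts that $\mathcal G$ derives from $I$. A target instance is a *solution* for $I$ if it contains $\mathrm{can}_{\mathcal G}(I)$.

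**Data Examples and Queries.** A pair $(I,J)$ of a source and a target instance is a *positive* example if $J$ is a solution for $I$, and a *negative* example otherwise. It is a *universal* example if $J=\mathrm{can}_{\mathcal G}(I)$. A *sample* $E$ is a finite set of examples, each correctly marked as being of one of these three kinds. Its total length is $\|E\|$. A mapping $\mathcal H$ *fits* $E$ if the marks are also correct for $\mathcal H$.

We use three kinds of queries [2, 6].

- A *membership query* asks whether a given pair $(I,J)$ is positive.
- A *labeling query* submits $I$ and receives $\mathrm{can}_{\mathcal G}(I)$. One labeling query can simulate a membership query.
- An *equivalence query* submits a GAV mapping $\mathcal H$. Unless $\mathcal H$ is equivalent to $\mathcal G$, it receives a pair $(I,J)$ that is positive for exactly one of them.

**Sound Instances.** The next definition extends the sound and critically sound constraints of [6, 8] to instances with any number of target facts.

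**Definition 1.** *An instance $Z$ over $\mathbf S\cup\mathbf T$ is* sound *if $\sigma\to Z$ for some $\sigma\in\mathcal G$. It is* critical *if it is sound and no proper subset is sound. A list of critical instances is* separated *if no $\sigma\in\mathcal G$ maps to two of its members.*

A GAV constraint is sound exactly when $\mathcal G$ implies it [8, Lemma 9].

Let $Z=I\cup F$ have source part $I$ and target part $F$. Write $\overline F$ for the set of target facts over $\mathrm{adom}(I)$ that are not in $F$. Then $Z$ is sound if and only if $F$ meets $\mathrm{can}_{\mathcal G}(I)$, which holds if and only if $(I,\overline F)$ is negative. Hence one membership query of polynomial size decides whether $Z$ is sound. We call this a *test* of $Z$.

The following facts underlie the algorithms of [6, 8] as well.

**Lemma 2.** *Let $K$ be critical, let $Z$ be sound, and let $h:Z\to K$.*

1. *$h(Z)=K$.*
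2. *If $K\not\to Z$, then $Z$ has more values than $K$.*

*Moreover, every critical instance is a GAV constraint implied by $\mathcal G$, and every separated list is a GAV mapping of size at most $n$.*

*Proof.* The image $h(Z)$ is a sound subset of $K$, which gives (1). In particular, $h$ is surjective on values. If it were also injective, it would be an isomorphism, and so $K\to Z$. This gives (2).

By (1), a critical instance is a homomorphic image of any goal constraint that maps to it. It is therefore a GAV constraint with at most as many atoms. The members of a separated list are images of distinct goal constraints. □

For a sample $E$, let $\mathcal D(E)$ consist of the following sound instances:

- $I\cup\{f\}$, for every universal example $(I,J)$ in $E$ and every $f\in J$;
- $I\cup\overline J$, for every negative example $(I,J)$ in $E$.

A mapping $\mathcal H$ *covers* an instance $D$ if $K\to D$ for some $K\in\mathcal H$. If $\mathcal G$ implies $\mathcal H$, then $\mathrm{can}_{\mathcal H}(I)\subseteq\mathrm{can}_{\mathcal G}(I)$ for all $I$. Such an $\mathcal H$ therefore fits $E$ as soon as it covers every member of $\mathcal D(E)$.

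**Definition 3.** *A* sound optimal Occam algorithm *receives a sample $E$ and oracle access to $\mathcal G$. It returns a GAV mapping that fits $E$, is implied by $\mathcal G$, and has size at most that of $\mathcal G$.*

It is the requirement that $\mathcal G$ imply the output that makes queries indispensable. Without it, exhaustive search would find a small fitting mapping.

### 2.1 Earlier Work on Learning GAV Mappings

Ten Cate, Dalmau, and Kolaitis [6] proved that GAV mappings are exactly learnable in polynomial time with equivalence and membership queries. Their algorithm forms direct products and minimizes them by deleting one fact at a time. GAVLearn refines this method. The next statement combines Theorems 13, 18(1), and 20 of [8], using the bound from the proof of the last one.

**Theorem 4.** [8] *On samples of universal examples, GAVLearn is a sound optimal Occam algorithm. It asks $O(n^2m)$ labeling queries, where $m$ is the largest number of facts in an example.*

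GAVLearn evaluates its hypotheses on the examples, which is NP-hard. Ten Cate, Funk, Jung, and Lutz [7] avoided such evaluations and proved that unions of conjunctive queries are PAC learnable with membership queries in polynomial time. The number of queries in their method also grows with the sample. We know of no earlier bound that is subquadratic in $n$, even for a single constraint.

## 3 THE VOTELEARN ALGORITHM

We first describe how answers are predicted and how predictions are used for minimization. We then present the algorithm and prove that it is optimal.

**Predicting Answers.** We use the halving method [2, 16]. Let $\mathcal M_b$ be the set of GAV mappings of size at most $b$ over the variables $x_1,\dots,x_{rb}$. Each of them is described by a sequence of at most $b$ atoms, so $\log|\mathcal M_b|=O(b\log b)$.

The *predictor* stores a number $b$, initially $2$, and a record of tests with their answers, initially empty. Let $V$ be the set of members of $\mathcal M_b$ that agree with the record. An instance is *predicted sound* if it is sound with respect to at least half of the members of $V$. Predictions require no queries.

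A test is a *mistake* if its answer differs from the prediction. After a mistake, the test and its answer are added to the record, and $b$ is doubled as long as $V$ is empty. The predictor changes at no other time.

**Lemma 5.** *Every sequence of tests contains $O(n\log n)$ mistakes, and $b<2n$ throughout.*

*Proof.* If $b\ge n$, then $V$ contains a renaming of $\mathcal G$. Thus $b$ is doubled only when $b<n$. Each mistake removes at least half of $V$, so at most $1+\log|\mathcal M_b|$ mistakes occur for any one value of $b$. Summing over the powers of two below $2n$ gives the bound. □

**Minimizing with Few Tests.** Let $P$ be a finite set of *items*, each of which is an instance. A set of items is sound if its union is sound. Except in one place in Section 4, the items will be single facts.

In general, confirming that a sound set is minimal takes one test per item. The next lemma does better when we know disjoint classes that every sound subset must meet.

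**Lemma 6.** *There is a procedure* Shrink *with the following behavior. Its input is a sound set $P$ of items, partitioned into $t$ classes such that every sound subset of $P$ meets every class. It returns a minimal sound subset $P^*$ after at most*
$$1+2(|P^*|-t)+3\mu$$
*tests, where $\mu$ is the number of mistakes during the call.*

*Proof.* Initially no item is marked. The procedure works in phases, and a phase consists of the following steps.

1. Set $Z:=P$. While some unmarked $e\in Z$ is such that $Z\setminus\{e\}$ is predicted sound, delete $e$ from $Z$.
2. If $Z\ne P$, test $Z$. If it is not sound, start a new phase. Otherwise set $P:=Z$.
3. Go through the classes that have at least two items in $P$, one class at a time. For each unmarked item $e\in P$ of the class, test $P\setminus\{e\}$. If it is sound, delete $e$ from $P$ and start a new phase. Otherwise mark $e$.
4. Return $P$.

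The set tested in Step 2 is predicted sound. The sets tested in Step 3 are predicted not to be sound, by the stopping condition of Step 1. Hence a new phase starts exactly when a mistake occurs. The procedure therefore terminates after $\mu+1$ phases.

The set $P$ stays sound and only shrinks. A marked item belongs to every sound subset of the current $P$, so it is never deleted. At the end, every item of $P^*$ is either marked or the only remaining item of its class. In both cases it cannot be removed, so $P^*$ is minimal.

It remains to count the tests. Step 2 makes at most $\mu+1$ tests, and at most $\mu$ tests in Step 3 fail to produce a mark. A class that ends with $j\ge2$ items has at most $j\le2(j-1)$ marks. Since every class meets $P^*$, such classes have at most $2(|P^*|-t)$ marks in total.

Finally, consider a class that ends with one item $e$, and suppose that $e$ is marked. When $e$ was marked, the class had further items in $P$, none of which is ever marked. The very next test concerned one of these items and produced no mark, so it was a mistake. Hence there are at most $\mu$ marks of this last kind. Adding the four counts gives the bound. □

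We will use two kinds of partitions. Since the empty instance is not sound, the partition with a single class is always allowed. We denote this call by $\mathrm{Shrink}(P)$.

Next, suppose that $P$ is sound, $K$ is critical, and $\rho:P\to K$ is a homomorphism. By Lemma 2(1), every sound subset of $P$ meets $\rho^{-1}(e)$ for each fact $e\in K$. We denote the call with these $|K|$ classes by $\mathrm{Shrink}(P,\rho)$. If it returns $K'$, then it makes at most
$$1+2(|K'|-|K|)+3\mu \tag{1}$$
tests.

**Description and Properties of VoteLearn.** Figure 1 shows the algorithm. It learns one constraint at a time and never revises a finished one. Each component of the current constraint $K$ is either *open* or *closed*. The algorithm tries to replace an open component by its products with all the examples into which it does not map.

```
Input:  a sample E; a membership oracle for G
Output: a GAV mapping that fits E

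 1: H := ∅
 2: while some D ∈ 𝒟(E) is not covered by H do
 3:     H := H ∪ { Generalize(D, 𝒟(E)) }
 4: return H

Generalize(D, 𝒟):
 5: K := Shrink(D); all components of K are open
 6: while K has an open component C do
 7:     P := (K \ C) ⊔ ⨆ { C × B : B ∈ 𝒟 and C ↛ B }
 8:     let ρ : P → K be the identity on K \ C
            and the first projection on each product
 9:     if a test shows that P is sound then
10:         K := Shrink(P, ρ); the new components are open
11:     else close C
12: return K
```

**Figure 1: Algorithm VoteLearn**

**Example 7.** Let $\mathcal G$ derive $T(x)$ from $U(x)$ and a directed $R$-cycle of length six on variables other than $x$. For $i=2,3$, let $I_i$ consist of $U(a)$ and a disjoint directed cycle of length $i$. Let $E$ contain the two universal examples $(I_i,\{T(a)\})$.

Suppose that Generalize starts with $I_2\cup\{T(a)\}$, which is already critical. The component $\{U(a),T(a)\}$ maps into both examples. Line 7 therefore just removes it, the test fails, and the component is closed. The cycle of length two does not map into the second example. It is replaced by its product with that example, a cycle of length six, and the result is sound and critical. The new cycle is then closed, and the output is $\mathcal G$. □

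**Theorem 8.** *VoteLearn is a sound optimal Occam algorithm for GAV mappings, on samples of positive, negative, and universal examples. It asks $O(n\log n)$ membership queries, independently of the sample and without knowing $n$. With $N=n+\|E\|$, its queries have size polynomial in $N$, and it runs in polynomial space and in time $N^{O(n)}$.*

*Proof.* The next three claims concern a call $\mathrm{Generalize}(D,\mathcal D)$, where $D$ is sound and $\mathcal D$ is any finite set of instances.

**Claim 9.** *Suppose that Line 10 replaces $K$ by $K'$. Then $K'\to K$, every component of $K\setminus C$ is a component of $K'$, and $K'$ has more values than $K$.*

*Proof.* The map $\rho$ restricts to a homomorphism from $K'$ onto $K$. Each fact of $K\setminus C$ is its own only preimage, so it belongs to $K'$. The other facts of $K'$ share no value with $K\setminus C$. This proves the first two assertions.

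By Lemma 2(2), it now suffices to show that $K\not\to P$. Suppose that $\eta:K\to P$. By Lemma 2(1), $\rho\circ\eta$ maps $K$ onto itself, so it is an automorphism. After composing $\eta$ with the inverse of this automorphism, we may assume that $\rho\circ\eta$ is the identity. Then $\eta(C)$ lies in the union of the products of Line 7. As $C$ is connected, $\eta(C)$ lies in a single product $C\times B$. The second projection gives $C\to B$, contrary to the choice of $B$. □

A critical instance has at most $rn$ values. By Claim 9, the call therefore terminates and returns a critical instance $K^*$ with $K^*\to D$. Moreover, every closed component remains a component until the end.

**Claim 10.** *If some $\sigma\in\mathcal G$ maps both to $K^*$ and to $B\in\mathcal D$, then $K^*\to B$.*

*Proof.* Otherwise some component $C$ of $K^*$ does not map to $B$. Let $K$ and $P$ be the instances of the iteration in which $C$ was closed. Then $C\times B$ is one of the parts of $P$.

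Since $\sigma\to K^*\to K$, each component of $\sigma$ maps into $K\setminus C$ or into $C$. In the latter case it maps into $C\times B$, because $\sigma\to B$. Hence $\sigma\to P$. So $P$ was sound, and $C$ would not have been closed. □

**Claim 11.** *The call makes at most $(2r+3)|K^*|+3\mu$ tests, where $\mu$ is the number of mistakes during the call.*

*Proof.* Let $K_0,\dots,K_\ell=K^*$ be the successive values of $K$. By Claim 9, $\ell\le r|K^*|$. We set aside the three tests per mistake allowed by Lemma 6.

Line 5 then makes at most $2|K_0|$ tests. By (1), the iteration that produces $K_i$ makes at most $2+2(|K_i|-|K_{i-1}|)$ tests, including the one in Line 9. These bounds add up to $2|K^*|+2\ell$. Every other iteration makes one test and closes a different component of $K^*$, so there are at most $|K^*|$ such iterations. □

We now show that $\mathcal H$ is always separated. Suppose that Line 3 adds $K^*$, obtained from $D$. Suppose also that some $\sigma\in\mathcal G$ maps both to $K^*$ and to an earlier member $K$. Then $\sigma\to D$, and Claim 10, applied to the call that produced $K$, gives $K\to D$. But $D$ was not covered.

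By Lemma 2, $\mathcal H$ is thus always implied by $\mathcal G$ and has size at most $n$. So the main loop terminates. At that point $\mathcal H$ covers $\mathcal D(E)$ and hence fits $E$. By Claim 11 and Lemma 5, the total number of tests is at most $(2r+3)n+O(n\log n)$.

Since $|K|\le n$, all instances that occur have size polynomial in $N$. The algorithm takes polynomially many steps if we count each prediction and each homomorphism check as one step. A prediction enumerates the $2^{O(n\log n)}$ members of $\mathcal M_b$ and makes polynomially many homomorphism checks for each. Every check starts from an instance with at most $2n$ facts, so exhaustive search performs it in time $N^{O(n)}$ and polynomial space. □

In [8], size is measured in bits. The size guarantee above has the same form as the one proved there: the output constraints are homomorphic images of distinct goal constraints.

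**Additional Properties of VoteLearn.** The query bound cannot be improved. This remains true if we allow labeling queries, randomization, and an output of size $n^{2-\varepsilon}$.

**Theorem 12.** *Let $\mathbf S$ contain binary symbols $R,F$ and a unary symbol $U$, let $\mathbf T$ contain a unary symbol $T$, and fix $0<\varepsilon\le1$. Consider a randomized algorithm with labeling and membership queries. Suppose that, with probability at least $1/2$, it returns a GAV mapping that fits the sample, is implied by $\mathcal G$, and has size at most $n^{2-\varepsilon}$. Then it asks $\Omega(n\log n)$ queries in the worst case, even if it knows $n$ and the sample is one universal example with $O(n^2)$ facts.*

*Proof.* Let $q\ge2$ and $[q]=\{1,\dots,q\}$. For each function $g:[q]\to[q]$, put
$$\varphi_g=\bigwedge_{i<q}R(u_i,u_{i+1})\ \wedge\ \bigwedge_{i\le q}F(u_i,u_{g(i)}).$$
Let $\mathcal G_g$ consist of the constraint with body $\varphi_g\wedge U(x)$ and head $T(x)$. Its size is $n=2q+1$. Define
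$$I=\{R(u_i,u_{i+1}):i<q\}\cup\{F(u_i,u_j):i,j\le q\}\cup\{U(a)\}.$$
The example $(I,\{T(a)\})$ is universal for every $\mathcal G_g$, and we take it as the sample.

Let $\mathcal H$ be a fitting mapping of size at most $s=n^{2-\varepsilon}$. Fix a constraint $K\in\mathcal H$ and a homomorphism $h:K\to I\cup\{T(a)\}$. Let $d_i$ be the number of facts of the form $F(u_i,\cdot)$ in $h(K)$.

If $\mathcal G_g$ implies $\mathcal H$, then its constraint maps into $K$, and hence into $h(K)$. The only homomorphism from the $R$-path to itself is the identity. So $h(K)$ contains $F(u_i,u_{g(i)})$ for every $i$. Thus $\mathcal H$ is a correct output for at most $\prod_i d_i\le(s/q)^q$ functions $g$.

For every $g$, the answer to a labeling query $I'$ is either empty or $\{T(c):U(c)\in I'\}$. So every query has at most two possible answers. Suppose that the algorithm asks at most $t$ queries. By averaging, we can fix its random choices so that it succeeds for at least $q^q/2$ functions. It then has at most $2^t$ possible outputs, and so $2^t(s/q)^q\ge q^q/2$. Therefore
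$$t\ge q\log(q^2/s)-1=\Omega(n\log n).\qquad\square$$

The standard Occam argument [4] turns Theorem 8 into a PAC guarantee.

**Corollary 13.** *Run VoteLearn on $O\big((n\log n+\log(1/\delta))/\epsilon\big)$ universal examples whose source instances are drawn independently from any distribution. With probability at least $1-\delta$, the output has error at most $\epsilon$. The number of membership queries is $O(n\log n)$, independently of $\epsilon$, $\delta$, and the distribution.*

*Proof.* Up to renaming, the output lies in $\mathcal M_n$. A mapping with error above $\epsilon$ fits $k$ random examples with probability at most $e^{-\epsilon k}$. Take a union bound over $\mathcal M_n$. □

**Comparison with Other Algorithms.** GAVLearn compares each new counterexample with the stored constraints one by one, and then tests every fact of a product. VoteLearn avoids the first cost through Line 7 and the second through bound (1).

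The saving has a computational price. Both algorithms take time $N^{O(n)}$ when implemented by exhaustive search. However, GAVLearn runs in polynomial time given an NP oracle, and we do not claim this for VoteLearn.

## 4 POLYNOMIAL TIME AND EXACT LEARNING

### 4.1 Connected Mappings in Polynomial Time

For connected mappings, one labeling query can carry out many tests at once. This leads to an algorithm that needs neither predictions nor homomorphism checks. Its query bound does not depend on the number of goal constraints.

**Theorem 14.** *Connected GAV mappings have a sound optimal Occam algorithm that runs in time polynomial in $n+\|E\|$ and asks at most $(w+2)(\lceil\log M\rceil+1)$ labeling queries. Here $w$ is the size of the largest goal constraint and $M=\max(1,|\mathcal D(E)|)$.*

*Proof.* Given instances $Z_1,\dots,Z_p$, rename them apart and ask one labeling query on the union of their source parts. Since the goal constraints are connected, a derivation of a target fact of $Z_i$ uses only facts of $Z_i$. So $Z_i$ is sound if and only if one of its target facts appears in the answer. Any batch of tests thus costs one query.

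To minimize a sound instance $\{e_1,\dots,e_k\}$, we use a parallel prefix search, as in [14]. Maintain a set $X$ and an index $j$ such that $X\cup\{e_1,\dots,e_j\}$ is sound, starting with $X=\emptyset$ and $j=k$. In one batch, find the least $i\le j$ such that $X\cup\{e_1,\dots,e_i\}$ is sound. If $i=0$, return $X$. Otherwise add $e_i$ to $X$, set $j:=i-1$, and repeat.

Removing $e_i$ from the final $X$ leaves a subset of an instance that was found not to be sound when $e_i$ was chosen. Hence $X$ is critical and $|X|\le w$. So $w+1$ batches suffice, and any number of instances can be minimized simultaneously.

If $\mathcal D(E)$ is empty, return the empty mapping. Otherwise, minimize all members of $\mathcal D(E)$, which gives $M$ separated lists with one member each. Then merge the lists in pairs, over $\lceil\log M\rceil$ levels.

To merge $\mathcal H_1$ and $\mathcal H_2$, test all products $K_1\times K_2$ with $K_i\in\mathcal H_i$. Choose a maximal matching among the pairs whose product is sound. Replace each matched pair by a critical subset of its product, and keep the unmatched members. A new member maps to both members that it replaces, so everything covered before is still covered.

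The merged list is separated. Indeed, take any two of its members. Either they map to distinct members of one old list, or they are unmatched members of different lists. In the first case, no goal constraint maps to both, because the old list is separated. In the second case, none does, because their product is not sound by maximality of the matching.

All merges on one level run simultaneously and take at most $w+2$ queries. The final list is separated and covers $\mathcal D(E)$, so it is a correct output by Lemma 2. Every product has at most $w^2$ facts, and the running time is polynomial. □

### 4.2 Learning with Equivalence Queries

In exact learning, the examples arrive one at a time, so a component can no longer be closed for good. Bound (1) still applies. Following [8], we give the learner the bound $n$ on the size of $\mathcal G$.

**Theorem 15.** *GAV mappings are exactly learnable with at most $rn+1$ equivalence queries and $O(n^{3/2})$ membership queries. For connected GAV mappings, $O(n\log n)$ membership queries suffice. In both cases, every hypothesis is implied by $\mathcal G$ and is no larger than $\mathcal G$. Every membership query has size polynomial in $n$ and in the size of the largest counterexample received so far.*

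*Proof.* We maintain a separated list $\mathcal H$, initially empty, and submit it as the hypothesis. Since $\mathcal G$ implies $\mathcal H$, the source $I$ of a counterexample satisfies $\mathrm{can}_{\mathcal H}(I)\subsetneq\mathrm{can}_{\mathcal G}(I)$. Hence
$$D=I\cup\overline{\mathrm{can}_{\mathcal H}(I)}$$
is sound and is not covered by $\mathcal H$.

Each round will either add a member to $\mathcal H$, or replace a member $K$ by a critical $K'$ with $K'\to K$ and $K'\to D$. In the latter case $K\not\to K'$, because $K\not\to D$. By Lemma 2, $K'$ then has at least as many facts as $K$ and more values. The sum of the numbers of values of the members is at most $rn$, so there are at most $rn$ rounds.

If $K\in\mathcal H$ and $K\times D$ is sound, then *refining* $K$ means replacing it by $\mathrm{Shrink}(K\times D,\rho)$, where $\rho$ is the first projection. The list stays separated. By (1), all refinements together take $O(n)$ tests, plus three per mistake. By Lemma 5, mistakes contribute $O(n\log n)$ tests in the whole run, and we ignore them from now on.

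*Connected mappings.* Test $\bigsqcup_{K\in\mathcal H}K\times D$. If it is sound, call Shrink with the products as items and a single class. Since the goal constraints are connected, a minimal sound set of items consists of one product. This call therefore costs at most one test, and it identifies a member $K$, which we refine.

If the union is not sound, then no goal constraint maps both to $D$ and to a member of $\mathcal H$. We add $K'=\mathrm{Shrink}(D)$, which keeps the list separated and costs at most $2|K'|$ tests. These costs sum to $O(n)$.

*Arbitrary mappings.* Call a constraint *large* if it has more than $\sqrt n$ facts. The list $\mathcal H$ has at most $\sqrt n$ large members. Test $K\times D$ for each of them. If one of these products is sound, refine the corresponding member and end the round.

Otherwise, compute $K'=\mathrm{Generalize}(D,\mathcal H)$. Since $K'$ is sound and $\mathcal H$ is separated, there is at most one $K\in\mathcal H$ with $K'\to K$. Such a $K$ is not large, because $K'\to K\times D$. Replace $K$ by $K'$ if it exists, and add $K'$ otherwise. By Claim 10, no goal constraint maps both to $K'$ and to another member of the new list. So the list stays separated.

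The tests of large members cost at most $\sqrt n$ per round. By Claim 11, a call of Generalize costs $O(|K'|)$. This is $O(\sqrt n)$ unless $K'$ is large. If $K'$ is large, it occupies a position in the list that did not hold a large member before. The size at that position never decreases afterwards, so the large outputs of Generalize have total size at most $n$. Altogether, we make $O(n^{3/2})$ tests. □

The bound for connected mappings is tight. The proof follows the VC-dimension method of Maass and Turán [17].

**Theorem 16.** *Over the schemas of Theorem 12, every deterministic exact learner asks $\Omega(n\log n)$ membership and equivalence queries in the worst case, even if the goal is a single connected constraint.*

*Proof.* Let $q\ge2$ be a power of two. Consider the goals with body $\varphi_g$ and head $T(u_1)$, which have size $2q$. Identify $g$ with the $d=q\log q$ bits that spell $g(1)-1,\dots,g(q)-1$.

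Obtain $I_{i,j}$ from the instance $I$ in the proof of Theorem 12 by deleting every fact $F(u_i,u_v)$ such that bit $j$ of $v-1$ is zero. The example $(I_{i,j},\emptyset)$ is negative exactly when bit $j$ of $g(i)-1$ is one. So the labels of these $d$ examples are the bits of $g$.

An adversary keeps the set $W$ of functions that are consistent with its answers. It answers a membership query so as to keep at least half of $W$.

Now consider an equivalence query made while $|W|>2^{0.82d}$. On one of the $d$ examples, the hypothesis must disagree with at least a quarter of $W$. Otherwise, each bit of a uniformly random $g\in W$ would have entropy less than $0.82$, and subadditivity would give $\log|W|<0.82d$. The adversary returns this example and keeps at least a quarter of $W$.

Initially $|W|=2^d$. Hence at least $0.09d$ queries are needed before $|W|\le2^{0.82d}$, and until then the goal is not determined. □

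## 5 OTHER RELATED WORK

Learning by generalizing and then minimizing goes back to the algorithm of Angluin, Frazier, and Pitt [3] for propositional Horn formulas. First-order versions were given by Reddy and Tadepalli [18] and by Khardon [15].

Hegedüs [11] and Hellerstein et al. [12] combined majority votes with membership queries for general concept classes. Their upper bounds are essentially the *product* of a certificate size and the logarithm of the number of concepts. Lemma 6 lets us keep the verified part of a certificate across mistakes and revisions, so that the two costs are *added*.

Replacing one component by something strictly weaker also occurs in the frontier constructions of ten Cate and Dalmau [5]. Finite frontiers exist only under an acyclicity condition. Line 7 of VoteLearn needs no such condition, because it has to account only for the given examples. The complexity of fitting dependencies to examples without an oracle is studied in [1, 13].

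## 6 CONCLUDING REMARKS

We showed that $\Theta(n\log n)$ queries are necessary and sufficient to turn any sample into a fitting GAV mapping that is implied by the goal and no larger than it.

Two questions remain open. The first is whether a nearly linear number of membership queries can be achieved in polynomial time, or at least in polynomial time with an NP oracle. The second concerns exact learning of arbitrary GAV mappings with queries of polynomial size, where our bounds leave a gap between $n\log n$ and $n^{3/2}$.
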